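# THE DIRECT METHOD FOR THE LINEAR COMPLEMENTARITY PROBLEM NEAR STIELTJES MATRICES

Claude

*Autonomous unpublished manuscript*

Discrete obstacle problems lead to the following linear complementarity problem. Given a symmetric positive definite matrix $A$ of order $n$ and $b\in R^n$, find $u$ with

$$Au\ge b,\qquad u\ge 0,\qquad u^T(Au-b)=0. \tag{1}$$

If no off-diagonal entry is positive, $A$ is a Stieltjes matrix (S-matrix). In that case Algorithm DM of Zhou [1], which goes back to Chandrasekaran [2], finds $u$ by enlarging a subscript set at most $n$ times. Since a discretization easily loses the sign condition, we ask how much of this result survives a perturbation.

One change is needed at once. For $A=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}$ and $b=(1,\varepsilon/2)^T$ with $0<\varepsilon<1$, Algorithm DM returns a vector with a negative component. The usual repair is to delete the subscripts of such components. This gives the primal-dual active set method, called Algorithm DM\* below.

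Hintermüller, Ito and Kunisch [3] proved that this method converges for sufficiently small perturbations of a fixed M-matrix. Other sufficient conditions are given in [4]. The method can cycle for P-matrices [5] and for symmetric positive definite matrices [6], and its growing cost under mesh refinement is studied in [7]. Exponentially long runs of analogous rules are known for abstract cube orientations [8] and Markov decision processes [9]. We know of no example showing how small the perturbation in [3] must be, and of no polynomial bound that covers it.

We give both for symmetric perturbations measured relative to an S-matrix of condition number $\kappa$. Up to any fixed fraction of the relative distance $\sqrt2/(\sqrt\kappa+6)$, the method needs $O(n^6\log n)$ steps. Beyond the distance $2\sqrt\kappa/(\kappa+1)$ it can cycle. For large $\kappa$, at distance $36/\sqrt\kappa$, it can stop after more than $2^{n/12}$ steps. Thus exponential runs occur arbitrarily near the S-matrices, with condition numbers independent of $n$.

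Let $N=\{1,\dots,n\}$. For $S\subset N$ we write $v(S)$ for a subvector, $A(S)$ for a principal submatrix, and $V(S)$ for the space of vectors vanishing off $S$. Put $\|v\|_A^2=v^TAv$. The solution $u$ minimizes $J(v)=\frac12\|v\|_A^2-b^Tv$ over $v\ge0$.

The letter $B$ always denotes an S-matrix. For $0\le\varepsilon<1$, a symmetric matrix $A$ is *$\varepsilon$-close* to $B$ if $|v^T(A-B)v|\le\varepsilon\|v\|_B^2$ for all $v$. Then $A$ is positive definite and

$$|v^T(A-B)v'|\le\varepsilon\|v\|_B\|v'\|_B. \tag{2}$$

Since $B(S)^{-1}\ge0$, we have the *maximum principle*: if $v\ge0$ off $S$ and $Bv\ge0$ on $S$, then $v\ge0$. For $A$ it holds approximately.

**Lemma 1.** *Let $A$ be $\varepsilon$-close to $B$. If $d\ge0$ off $S$ and $Ad\ge0$ on $S$, then some $e\in V(S)$ satisfies $d+e\ge0$ and $\|e\|_B\le\varepsilon\|d\|_B$.*

*Proof.* Define $e\in V(S)$ by $Be=(A-B)d$ on $S$. The maximum principle applies to $d+e$. The estimate follows from $\|e\|_B^2=e^T(A-B)d$ and (2). ∎

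**Algorithm DM\*.** (a) Given $P_k\subset N$, find $u^{(k)}\in V(P_k)$ such that $r^{(k)}=b-Au^{(k)}$ vanishes on $P_k$.

(b) Put $M_k=\{i:r_i^{(k)}>0\}$ and $D_k=\{i:u_i^{(k)}<0\}$.

(c) If both sets are empty, stop; then $u^{(k)}=u$. Otherwise continue with $P_{k+1}=(P_k\setminus D_k)\cup M_k$.

The *standard run* starts from $P_0=\{i:b_i>0\}$. For an S-matrix it deletes nothing [1, Lemma 3], so it coincides with Algorithm DM.

The idea behind our results is the following. The error $e$ in Lemma 1 is small in the energy norm. If it is smooth, however, its amplitude is comparable to that of an oscillating vector whose norm is $\sqrt\kappa$ times larger. Deleting the subscripts that $e$ has made negative can erase such a vector. This produces a large step, and hence a new error. The gain of the loop is of order $\varepsilon\sqrt\kappa$.

Call $Q\subset N$ a *$\lambda$-block* of $B$ if $B(Q)$ is irreducible and, after symmetric scaling to unit diagonal, has smallest eigenvalue at most $\lambda$. Blocks are *separated* if they are disjoint and the entries of $B$ joining different blocks vanish.

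**Theorem 1.** *Let $B$ have $6m$ separated $\lambda$-blocks, where $m\ge2$ and $\lambda\le1/10800$. There are a matrix $A$, $25\sqrt\lambda$-close to $B$, and a vector $b$ whose standard run stops, but only after more than $2^m$ steps. For another such pair the standard run cycles.*

**Theorem 2.** *In each of the following cases there are a tridiagonal S-matrix $B$ of order $n$ and spectral condition number $\kappa$, a matrix $A$ that is $\varepsilon$-close to $B$, and a vector $b$ with the stated property.*

(i) *If $\kappa>1$, $\ 2\sqrt\kappa/(\kappa+1)<\varepsilon<1$ and $n=6$, the standard run cycles.*

(ii) *If $\kappa\ge21600$, $\ \varepsilon=36/\sqrt\kappa$ and $n=12m$ with $m\ge2$, the standard run stops after more than $2^{n/12}$ steps.*

**Theorem 3.** *Let $B$ have order $n\ge2$ and spectral condition number $\kappa$. Let $A$ be $\varepsilon$-close to $B$, and suppose*

$$\theta=\varepsilon(\sqrt\kappa+6)/\sqrt2<1 .$$

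*For every $b$ and every initial set, the algorithm stops after $O(n^6\log n/(1-\theta))$ steps. The implied constant is absolute.*

Theorems 2(i) and 3 determine the largest radius that guarantees termination for a given $\kappa$, up to a factor that tends to $\sqrt2$ as $\kappa\to\infty$. The same transition occurs around the model problem.

**Corollary.** *Let $B$ be the five-point Dirichlet matrix of a square grid with $n\ge100$ interior nodes. If $\varepsilon\le n^{-1/2}$, every run for a matrix $\varepsilon$-close to $B$ has $O(n^6\log n)$ steps. If $230\,n^{-1/2}\le\varepsilon\le1/5$, there are matrices $\varepsilon$-close to $B$, not required to have five-point structure, with a standard run that cycles. There are also such matrices with a finite standard run of more than $2^{c\varepsilon^2n}$ steps, where $c>0$ is absolute.*

Lemmas 2–4 prepare the examples, and Lemmas 5–7 prepare Theorem 3. Call a run *strict* if, at every step, $u^{(k)}_i\ne0$ on $P_k$ and $r^{(k)}_i\ne0$ off $P_k$. We first show that two spare subscripts turn any strict run into a standard one.

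**Lemma 2.** *Let $A$ be $\varepsilon$-close to $B$, and let $\varepsilon<\varepsilon'<1$. Let $Q$ and $G=\{i,i'\}$ be disjoint sets not joined by any nonzero entry of $A$. Suppose $a_{ii}=a_{i'i'}=1$ and $a_{ii'}=-\beta<0$. If $S_0,S_1,\dots$ is a strict run for the data $A(Q),b(Q)$, then there are $A'$, $\varepsilon'$-close to $B$, and $b'$ whose standard run satisfies $P_{k+1}=S_k\cup G$ for $k\ge0$.*

*Proof.* On $G$ put $a=(1,-\beta/2)^T$, $v^0=(1,0)^T$ and $v^1=A(G)^{-1}a>0$. Choose $\ell\in V(G)$ with $\ell^Tv^0=1$ and $\ell^Tv^1=0$.

Let $S^+=\{j\in Q:b_j>0\}$. Choose $p\in V(Q)$ so that one strict step for $A(Q),(b-p)(Q)$ leads from $S^+$ to $S_0$. To do this, prescribe an iterate on $S^+$ and a residual on $Q\setminus S^+$ with the required signs, and read off the right-hand side.

For small $\nu>0$ put

$$A'=A+\nu(p\ell^T+\ell p^T),\qquad b'(Q)=b(Q),\qquad b'(G)=a/\nu .$$

Consider first the problem on $Q\cup G$, whose standard initial set is $S^+\cup\{i\}$. Write an iterate as $x$ on $Q$ and $v/\nu$ on $G$. The residual on $Q$, and $\nu$ times the residual on $G$, are

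$$b-A(Q)x-p\,\ell^Tv,\qquad a-A(G)v-\nu^2\ell\,p^Tx .$$

At $\nu=0$ the systems to be solved are block triangular and nonsingular. In step 0 we have $v=v^0$, and $i'$ has residual $\beta/2>0$. Afterwards $v=v^1$. Hence we obtain the required run.

This run is strict and visits finitely many sets, so it persists for small $\nu>0$. Finally, take $b'$ so negative off $Q\cup G$ that none of those subscripts ever enters. ∎

A *network of degree $\Delta$* consists of finitely many cells, integer weights $\omega_{jk}$, and thresholds $t_j\in\{1,\dots,\Delta\}$. All row and column sums of $(|\omega_{jk}|)$ are at most $\Delta$. The state $\xi(\tau)$ is a 0–1 vector, and

$$\xi_j(\tau+1)=1\iff \xi_j(\tau)=0\ \text{ and }\ \sum_k\omega_{jk}\xi_k(\tau)\ge t_j .$$

These are McCulloch–Pitts networks [10] with a refractory period. The zero state is absorbing.

**Lemma 3.** *Let $B$ have unit diagonal and separated $\lambda$-blocks $Q_j$, one for each cell of a network of degree $\Delta$. Let $\lambda\le1/(400\Delta^3)$ and $Q=\bigcup Q_j$. There are $A$, $8\Delta\sqrt\lambda$-close to $B$, and $b$ such that every initial state $\xi(0)$ gives a strict run for $A(Q),b(Q)$ with the following properties.*

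(i) *The run is finite if and only if $\xi(\tau)=0$ for some $\tau$.*

(ii) *If $\xi(\tau)\neq0$, the run has at least $2\tau$ steps.*

*Moreover, $A$ differs from $B$ only in rows that belong to $Q$ or are joined to $Q$ by $B$.*

*Proof.* Let $\varphi_j\in V(Q_j)$ be the positive eigenvector of $B(Q_j)$, with eigenvalue $\lambda_j\le\lambda$. Give each pair $i\ne l$ in $Q_j$ the weight $-B_{il}(\varphi_j)_i(\varphi_j)_l\ge0$. The total weight at $i$ is $(1-\lambda_j)(\varphi_j)_i^2$. In a maximum cut, at least half of the weight at each subscript crosses the cut.

Let $H_j$ be a side of such a cut carrying at least half of $\|\varphi_j\|_2^2$. Let $x_j$ equal $\varphi_j$ on $H_j$ and zero elsewhere. Put $f_j=B\varphi_j$ and $g_j=Bx_j$. These two vectors vanish on the other blocks, and

$$f_j=\lambda_j\varphi_j\ \text{ on }Q_j,\qquad g_j\ge\tfrac12\varphi_j\ \text{ on }H_j,\qquad g_j\le-\tfrac13\varphi_j\ \text{ on }Q_j\setminus H_j. \tag{3}$$

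Normalize $\varphi_j$ by $g_j^Tx_j=1$. Then $\|x_j\|_2^2\le2$ and $\|\varphi_j\|_2^2\le4$, so

$$0\le f_j^Tx_j\le2\lambda,\qquad f_j^T\varphi_j=\|\varphi_j\|_B^2\le4\lambda. \tag{4}$$

Define

$$A=B+2\sum_{j,k}\omega_{jk}(f_jg_k^T+g_kf_j^T),\qquad b=\sum_j\Big[g_j+\Big(\tfrac12-2t_j+2\sum_k\omega_{jk}\Big)f_j\Big].$$

The $\varphi_j$ are mutually $B$-orthogonal, and so are the $x_j$. Bessel's inequality gives

$$\sum_j(f_j^Tv)^2\le4\lambda\|v\|_B^2,\qquad \sum_j(g_j^Tv)^2\le\|v\|_B^2 .$$

Since $(\omega_{jk})$ has spectral norm at most $\Delta$, the matrix $A$ is $8\Delta\sqrt\lambda$-close to $B$. The assertion about its rows is clear.

Consider a set $S\subset Q$ for which each $S\cap Q_j$ is $\emptyset$, $H_j$ or $Q_j$. Call cell $j$ *empty*, *half* or *full* accordingly. If $v$ is the iterate belonging to $S$, its residual on $Q_j$ is $\sigma_jg_j+\gamma_jf_j-Bv$, where

$$\sigma_j=1-2\sum_k\omega_{kj}f_k^Tv,\qquad \gamma_j=\tfrac12-2t_j+2\sum_k\omega_{jk}(1-g_k^Tv).$$

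Let $\psi_j\in V(H_j)$ solve $B\psi_j=f_j$ on $H_j$. By (3) and the maximum principle, $0\le\psi_j\le2\lambda x_j$. In the three cases the restriction of $v$ to $Q_j$ is

$$0,\qquad \sigma_jx_j+\gamma_j\psi_j,\qquad \sigma_jx_j+\gamma_j\varphi_j. \tag{5}$$

We have $g_j^T\psi_j=g_j^T\varphi_j=f_j^Tx_j$. Thus for a nonempty cell, (4) gives

$$|g_j^Tv-\sigma_j|\le2\lambda|\gamma_j|,\qquad |f_j^Tv|\le2\lambda|\sigma_j|+4\lambda|\gamma_j| .$$

Put $\gamma_j^0=\frac12-2t_j+2\sum_{k\text{ empty}}\omega_{jk}$. Either $\gamma_j^0\ge\frac12$, in which case we call $j$ *excited*, or $\gamma_j^0\le-\frac32$. Let

$$p=\max_j|\sigma_j-1|,\qquad \Gamma=\max_j|\gamma_j|,\qquad q=2\Delta(p+2\lambda\Gamma).$$

The preceding estimates yield

$$|\gamma_j-\gamma_j^0|\le q,\qquad \Gamma\le4\Delta-\tfrac12+q,\qquad p\le4\Delta\lambda(1+p+2\Gamma).$$

Since $p\le q/2$, it follows that $q\le10\Delta^2\lambda(8\Delta+3q)\le\frac15+\frac3{40}q$. Hence $q<\frac14$, $p<\frac18$ and $\lambda\Gamma\le\frac1{100}$. We can now read off one step from (3) and (5).

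* In an empty cell the residual $\sigma_jg_j+\gamma_jf_j$ has the signs of $g_j$. The cell becomes half.
* In a half cell $v>0$ on $H_j$. On $Q_j\setminus H_j$ the residual is $\gamma_j(f_j-B\psi_j)$, which has the sign of $\gamma_j$. The cell becomes full if it is excited, and otherwise stays half.
* In an unexcited full cell $\gamma_j<-\frac54$ and $0<\sigma_j<\frac98$, so $v<0$ on $Q_j$. The cell becomes empty.

All these signs are strict. Suppose the cells with $\xi_j(\tau)=1$ are empty and the others are half. After one step, the cells with $\xi_j(\tau+1)=1$ are full and the others are half. Now no cell is excited, so the next step empties the full cells and changes nothing else.

Two steps therefore perform one update of the network. The run stops exactly when all cells are half. ∎

**Lemma 4.** *For $m\ge2$ there is a network of degree $3$ with $6m-1$ cells, and an initial state, that reaches zero but has $\xi(2^{m+1})\ne0$.*

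*Proof.* Take cells $X_i,Y_i,Z_i,X_i',Y_i',Z_i'$ for $1\le i\le m$, identifying $Y_1$ with $Z_1$. We use the name of a cell also for its state. The threshold conditions are

$$X_i':\ X_i+Y_i\ge1,\qquad Y_i':\ X_i+Y_i\ge2,\qquad Z_i':\ Z_i\ge1,$$

$$X_i:\ X_i'-Y_i'+Z_i'\ge2,\qquad Z_1:\ Z_1'-Y_m'\ge1,$$

$$Y_{i+1}:\ Y_i'\ge1,\qquad Z_{i+1}:\ Z_i'\ge1\qquad(i<m).$$

Initially all $Z_i$ are 1 and the other cells are 0. Unprimed cells are active only at even times and primed cells only at odd times, so the refractory condition has no effect. A round of two updates performs the simultaneous assignments

$$X_i\leftarrow Z_i\cdot\big((X_i+Y_i)\bmod2\big),\quad Y_{i+1}\leftarrow X_iY_i,\quad Z_{i+1}\leftarrow Z_i,\quad Z_1\leftarrow Z_1(1-X_mY_m).$$

As long as $X_mY_m=0$, all $Z_i$ remain 1, and the sum $\sum_i2^{i-1}(X_i+Y_i)$ grows by 1 in each round. This sum starts at 1 and is bounded. Hence $X_m=Y_m=1$ eventually holds. At that moment the sum is at least $2^m+1$, so at least $2^m$ rounds have passed.

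Afterwards $Z_1=0$ permanently. Then all $Z_i$ vanish, then all $X_i$, and finally all $Y_i$. ∎

In Lemmas 5–7 we assume the hypotheses of Theorem 3. In particular $\varepsilon<0.21$ and $\varepsilon\sqrt\kappa<2$. Multiplying $A,B,b$ by a constant, we may suppose that the eigenvalues of $B$ lie in $[1,\kappa]$. A run that has stopped is continued by repeating its last set. Put

$$d^{(k)}=u^{(k+1)}-u^{(k)},\qquad w^{(k)}=\max(-u^{(k)},0),$$

$$\Phi_k=J(u^{(k)})-J(u)+\frac{\|w^{(k)}\|_A^2}{1-\varepsilon}.$$

A merit function consisting of the energy and a quadratic penalty for infeasibility was used in [4].

**Lemma 5.** *The run is finite, and for every $k$*

$$\|w^{(k+1)}\|_2\le\varepsilon\|d^{(k)}\|_B,\qquad \|w^{(k+1)}\|_B\le\tfrac12(1+\sqrt\kappa)\varepsilon\|d^{(k)}\|_B, \tag{6}$$

$$\Phi_k-\Phi_{k+1}\ge\tfrac16(1-\theta)\|d^{(k)}\|_A^2,\qquad \Phi_k\ge\tfrac14\|u^{(k)}-u\|_A^2. \tag{7}$$

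*Proof.* Write $d=d^{(k)}$, $w=w^{(k)}$ and $S=P_{k+1}$. Off $S$ we have $d=w\ge0$. On $S$ we have $Ad=r^{(k)}\ge0$ and $u^{(k)}\ge0$. With $e$ from Lemma 1, this gives $0\le w^{(k+1)}\le|e|$ componentwise, which proves the first part of (6).

The vector $w^{(k+1)}-\frac12|e|$ has Euclidean norm at most $\frac12\|e\|_2$. Also, $|e|$ has $B$-norm at most $\|e\|_B$, because $B$ is an S-matrix. The second part of (6) follows from the triangle inequality.

The vector $u^{(k)}+w$ belongs to both $V(P_k)$ and $V(S)$. Therefore

$$J(u^{(k)})+\tfrac12\|w\|_A^2=J(u^{(k)}+w)=J(u^{(k+1)})+\tfrac12\|d-w\|_A^2. \tag{8}$$

Thus $J(u^{(k+1)})-J(u^{(k)})=w^TAd-\frac12\|d\|_A^2$.

Let $\Pi$ be the $A$-orthogonal projection onto $V(S)$. Since $d-w\in V(S)$, we have $d-\Pi d=w-\Pi w$, and so $w^TA(d-\Pi d)\le\|w\|_A^2$.

Lemma 1 also applies to $\Pi d$, giving some $e'$. The nonnegative vectors $w$ and $\Pi d+e'$ have disjoint supports, so $w^TB(\Pi d+e')\le0$. By (2),

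$$w^TA\Pi d\le2\varepsilon\|w\|_B\|\Pi d\|_B\le\frac{\varepsilon}{1-\varepsilon}\big(\|w\|_A^2+\|d\|_A^2\big).$$

Together with (6), these estimates give $\Phi_k-\Phi_{k+1}\ge\frac12\mu\|d\|_A^2$, where

$$\mu=\frac{1+\varepsilon}{(1-\varepsilon)^2}\left[\frac{(1-3\varepsilon)(1-\varepsilon)}{1+\varepsilon}-\frac{\varepsilon^2(1+\sqrt\kappa)^2}{2}\right].$$

The bracket is at least $\alpha^2-\beta^2$, with $\alpha=1-3\varepsilon>\frac13$ and $\beta=\varepsilon(1+\sqrt\kappa)/\sqrt2$. Since $\alpha-\beta\ge1-\theta$, we obtain $\mu\ge(1-\theta)/3$.

For $v\ge0$ we have $J(v)-J(u)\ge\frac12\|v-u\|_A^2$. Hence (8) gives

$$\Phi_k\ge\tfrac12\|u^{(k)}+w-u\|_A^2+\tfrac12\|w\|_A^2\ge\tfrac14\|u^{(k)}-u\|_A^2 .$$

Finally, $d\ne0$ unless the run has stopped, and $\Phi_k$ depends only on $P_k$. So no set can recur before the run stops. ∎

For $i\in R\subset N$, let $h=h^{R,i}$ minimize $\|h\|_B$ over $h\in V(R)$ with $h_i=1$. Then $Bh=0$ on $R\setminus\{i\}$ and $(Bh)_i=\|h\|_B^2\in[1,\kappa]$. By the maximum principle, $h\ge0$ and $h$ increases with $R$. In particular, $Bh\le0$ off $R$.

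We shall compare (1) with a Stieltjes problem having the same gradient at a reference point $\bar u$. Put

$$\bar b=b+(B-A)\bar u,\qquad \bar J(v)=\tfrac12\|v\|_B^2-\bar b^Tv .$$

Then $\bar b=Bu^{(l)}+r^{(l)}+(A-B)(u^{(l)}-\bar u)$. For $h=h^{R,i}$ with $R\subset P_l\cup\{i\}$, (2) therefore gives

$$\big|h^T\bar b-h^TBu^{(l)}-r^{(l)}_i\big|\le2\|u^{(l)}-\bar u\|_B. \tag{9}$$

**Lemma 6.** *Let $K$ be a set of positive integers, and let $T\subset P_l$ for all $l\in K$. Suppose every $i\notin T$ lies outside $P_{l+1}$ for at least one $l\in K$. If $\|u^{(l)}-\bar u\|_B\le\eta$ and $\|d^{(l-1)}\|_B\le\eta$ for all $l\in K$, then*

$$\min_{V(T)}\bar J\le\min_{v\ge0}\bar J(v)+8n^3\eta^2 .$$

*Proof.* For $Q\supset T$, let $F(Q)$ be the minimum of $\bar J$ over the vectors in $V(Q)$ that are nonnegative off $T$. It suffices to show that, if $Q\ne T$, some subscript of $Q\setminus T$ can be removed while increasing $F$ by at most $8n^2\eta^2$. We can then pass from $N$ to $T$ in at most $n$ removals.

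Let $v$ attain $F(Q)$. If it has a zero component in $Q\setminus T$, we are done. Otherwise $Bv=\bar b$ on $Q$.

Let $z$ minimize $\bar J$ over the vectors in $V(Q)$ that are *nonpositive* off $T$. Put $q=(\bar b-Bz)(Q)$. The optimality conditions say that $q\ge0$, and that $q_i>0$ implies $i\notin T$ and $z_i=0$.

Fix $i$ with $q_i>0$, and choose $l\in K$ with $i\notin P_{l+1}$. Then $u^{(l)}_i\le0$ and $r^{(l)}_i\le0$. Let $R=(P_l\cap Q)\cup\{i\}$ and $h=h^{R,i}$. Since $T\subset R$, both $Bh$ and $z$ are nonpositive off $R$. Hence $h^TBz\ge0$, and (9) gives

$$q_i\le h^T(\bar b-Bz)\le h^T\bar b\le h^TBu^{(l)}+2\eta .$$

Let $\tilde w$ equal $w^{(l)}$ off $Q$ and zero on $Q$. By (6), $\|\tilde w\|_B\le\sqrt\kappa\,\|w^{(l)}\|_2\le2\eta$. Only $i$ and the subscripts of $P_l\setminus Q$ contribute to $(Bh)^Tu^{(l)}$. Since $B\tilde w\le0$ on $Q$ and $h\le h^{Q,i}$, we obtain

$$h^TBu^{(l)}\le-h^TB\tilde w\le-(h^{Q,i})^TB\tilde w\le2\eta\|h^{Q,i}\|_B .$$

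Thus $q_i\le4\eta\|h^{Q,i}\|_B$ for all $i\in Q$. Now

$$v-z=\sum_{i\in Q}q_i\,h^{Q,i}/\|h^{Q,i}\|_B^2,$$

so $\|v-z\|_B\le4n\eta$. Move from $v$ towards $z$ until a component in $Q\setminus T$ first vanishes. This increases $\bar J$ by at most $\frac12(4n\eta)^2$. ∎

**Lemma 7.** *There is an absolute constant $c_1$ such that, for every $k$,*

$$\Phi_{k+n+2}\le c_1n^4\sum_{l=k}^{k+n+1}\|d^{(l)}\|_A^2 .$$

*Proof.* The $n+2$ sets

$$T_j=\bigcap_{l=j}^{k+n+2}P_l,\qquad k+1\le j\le k+n+2,$$

increase with $j$. So $T_j=T_{j+1}=T$ for some $j$. Put $\sigma=\sum_{l=k}^{k+n+1}\|d^{(l)}\|_B$ and $\bar u=u^{(j)}+w^{(j)}\ge0$. By (6), $\|w^{(j)}\|_B\le\sigma$. Hence Lemma 6 applies with $K=\{j,\dots,k+n+1\}$ and $\eta=2\sigma$.

The common gradient of $J$ and $\bar J$ at $\bar u$ equals $Aw^{(j)}$ on $P_j$. For $v\in V(T)\subset V(P_j)$ we therefore have

$$\bar J(v)-\bar J(\bar u)=(v-\bar u)^TAw^{(j)}+\tfrac12\|v-\bar u\|_B^2\ge-\sigma^2 .$$

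Lemma 6 now gives $\bar J(\bar u)-\min_{v\ge0}\bar J(v)\le33n^3\sigma^2$.

Expanding both functions at $\bar u$ and using $\|\cdot\|_B^2\le2\|\cdot\|_A^2$, we find

$$J(\bar u)-J(u)\le2\Big[\bar J(\bar u)-\bar J\big(\tfrac12(\bar u+u)\big)\Big]\le66n^3\sigma^2 .$$

By (7) and (8), $\Phi_{k+n+2}\le\Phi_j\le67n^3\sigma^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 1.** For a positive diagonal matrix $D$, replacing $A,B,b$ by $DAD,DBD,Db$ preserves both closeness and the run. So we may assume that $B$ has unit diagonal.

Apply Lemma 3 to $6m-1$ of the blocks and the network of Lemma 4. This gives a matrix $24\sqrt\lambda$-close to $B$ and a finite strict run of at least $2^{m+2}$ steps. The remaining block contains two subscripts joined by a negative entry, and their rows have not been changed. Lemma 2 turns the run into a standard one.

For a cycle, use instead two cells with $\omega_{12}=\omega_{21}=t_1=t_2=1$, the other weights zero, and $\xi(0)=(1,0)$. ∎

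**Proof of Theorem 2.** For (ii), take $6m$ diagonal blocks $\begin{pmatrix}1&\lambda-1\\ \lambda-1&1\end{pmatrix}$ with $\lambda=2/(\kappa+1)$. Theorem 1 applies, and $25\sqrt\lambda<36/\sqrt\kappa$.

For (i), put $\delta=\kappa^{-1/2}$ and choose $\rho$ with $2\delta/(1+\delta^2)<\rho<\varepsilon$. Write $v\in R^4$ as

$$v=(y_1+\delta s_1,\ y_1-\delta s_1,\ y_2+\delta s_2,\ y_2-\delta s_2)^T .$$

Define the data by

$$\|v\|_B^2=\sum_{j=1}^2(y_j^2+s_j^2),\qquad \|v\|_A^2=\|v\|_B^2+2\rho(y_1s_2+y_2s_1),\qquad b^Tv=\sum_{j=1}^2(s_j+\beta y_j).$$

Then $B$ consists of two blocks $\frac14\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix}$. It has condition number $\kappa$, and $A$ is $\rho$-close to it. We compute two iterates $v$ and their residuals $r$.

For the set $\{3\}$ we have $r_4=(\beta-\delta)/(1+\delta^2)$. At $\beta=\delta$ the other tested quantities are

$$v_3=2\delta>0,\qquad r_1=\frac{1+\delta^2-2\rho\delta}{2\delta}>0,\qquad r_2=\frac{\delta^2-1}{2\delta}<0 .$$

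For the set $\{1,3,4\}$, again at $\beta=\delta$, we have $v_1=2\delta s_1$ and

$$s_1=\frac{1+\delta^2-2\rho\delta}{(1+\delta^2)(1-\rho^2)}>0,\qquad r_2=\delta-\rho-\delta(1-\rho^2)s_1<0,$$

$$v_3=\frac{2\delta-\rho(1+\delta^2)}{1-\rho^2}<0,\qquad v_4=-\rho(1-\delta^2)s_1<0 .$$

Take $\beta$ slightly larger than $\delta$. By the symmetry between the two blocks, we obtain the strict cycle

$$\{3\}\to\{1,3,4\}\to\{1\}\to\{1,2,3\}\to\{3\}.$$

Append a third copy of the block of $B$ to both matrices, divide by the diagonal entry of $B$, and apply Lemma 2. ∎

**Proof of Theorem 3.** By (7) and Lemma 7, $\Phi$ is halved in every $O(n^5/(1-\theta))$ steps. We turn this geometric convergence into the permanent fixing of subscripts, following the strategy used by Ye [11] for policy iteration.

Suppose the run does not stop at step $k$. Let

$$E=\max_{k\le l\le k+n+2}\|u^{(l)}-u\|_A>0,$$

attained at $l=l_0$, and put $\eta=E/(8n^{3/2})$. Lemma 7 gives $\Phi_{k+n+2}=O(n^5E^2)$. By (7), there is $k'=k+O(n^5\log n/(1-\theta))$ such that

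$$\|u^{(l)}-u\|_B\le\eta,\qquad \|d^{(l-1)}\|_B\le\eta\qquad(l\ge k').$$

Choose $j\in[k',k'+n]$ with $\bigcap_{l\ge j}P_l=\bigcap_{l>j}P_l$, and call this set $T$. Put $U=\bigcup_{l>j}P_l$. Take $\bar u=u$, so that $\bar b=Bu-C$ with $C=Au-b\ge0$.

The set $T$ lies in the last set of the run, on which $C$ vanishes. Hence $\bar J(v)-\bar J(u)=\frac12\|v-u\|_B^2$ on $V(T)$. Lemma 6, with $K=\{l:l\ge j\}$, gives a vector $v\in V(T)$ with

$$\|v-u\|_B\le4n^{3/2}\eta. \tag{10}$$

Next let $i\in U$ and $C_i>0$, so that $u_i=0$. For some $l\ge j$ we have $i\in P_{l+1}$, and thus $u_i^{(l)}\ge0$ and $r_i^{(l)}\ge0$. The vector $h=h^{P_l\cup\{i\},i}$ satisfies $h^TBu\le0\le h^TBu^{(l)}$. By (9), $-C_i\ge h^T\bar b\ge-2\eta$. Therefore

$$0\le C_i\le2\eta\qquad(i\in U). \tag{11}$$

Let $S=P_{l_0}$. The iterate $u^{(l_0)}$ is the $A$-orthogonal projection of $u$ onto $V(S)$, minus $A(S)^{-1}C(S)$ extended by zero. If $T\subset S\subset U$, then (10) and (11) would give

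$$E\le\|v-u\|_A+\frac{\|C(S)\|_2}{\sqrt{1-\varepsilon}}\le7n^{3/2}\eta<E .$$

So some subscript has constant membership in the sets $P_l$ with $l>j$, and the opposite membership in $P_{l_0}$. It enters or leaves for the last time between steps $k$ and $j$.

Thus every period of $O(n^5\log n/(1-\theta))$ steps contains the last change of some subscript. There are at most $n$ such periods. ∎

**Proof of the Corollary.** For the five-point matrix,

$$\sqrt\kappa=\cot\frac{\pi}{2(\sqrt n+1)}\le\frac{2(\sqrt n+1)}\pi .$$

If $\varepsilon\le n^{-1/2}$ and $n\ge100$, then $\theta<0.92$, and Theorem 3 applies.

For the lower bound let $L=\lceil56/\varepsilon\rceil$, so that $280\le L\le57/\varepsilon$. Removing every $L$-th grid line in each direction leaves at least $\lfloor\varepsilon\sqrt n/57\rfloor^2\ge16$ separated squares with $(L-1)^2$ nodes each. Their smallest scaled eigenvalue is $1-\cos(\pi/L)<5/L^2$. Apply Theorem 1 with $\lambda=5/L^2$, noting that $25\sqrt\lambda<\varepsilon$. ∎

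**Remark 1.** Simulating circuits by a switching rule is a familiar source of PSPACE-completeness; see Fearnley and Savani [12]. Lemma 3 has the same consequence. For each fixed $\varepsilon\in(0,1)$, it is PSPACE-complete to decide whether Algorithm DM\* stops from a given initial set, for rational data with $A$ $\varepsilon$-close to a tridiagonal S-matrix.

Membership follows by simulating $2^n$ steps. For hardness, fix a linear bounded automaton with a PSPACE-complete halting problem, and write it as a nearest-neighbour cellular automaton on a cyclic tape. Use a cell of threshold 1 for each position and symbol. Use a cell of threshold 3 for each position and triple of neighbouring symbols. The latter detects its triple and excites the resulting symbol, unless the triple contains the halting state. Once a position has no active symbol, this condition spreads over the tape. So the network reaches zero exactly when the automaton halts. Its degree is constant, and Lemma 3 gives rational data for the blocks of Theorem 2(ii) with a fixed small rational $\lambda$.

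**Remark 2.** The lower bounds concern the algorithm, not the intrinsic difficulty of (1). The perturbations in the Corollary join nodes that are not grid neighbours. We do not know whether the same behaviour occurs for a fixed local stencil arbitrarily near the five-point stencil. The exact asymptotic constant in the termination radius, which lies between $\sqrt2$ and $2$, also remains to be found.
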